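# Statistical Inference for Linear Functionals of Temporal Difference Learning from One Trajectory when $T\gg d\log d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal difference (TD) learning is the standard way to evaluate a policy from a stream of transitions. We determine how long a single Markov trajectory must be before it supports an efficient confidence interval for a value represented with $d$ features. Averaged TD(0) needs $T\gtrsim d^2$ transitions for every non-increasing step-size schedule, even on a realizable problem with mixing time two. Alternating between two copies of the iterate removes this barrier. For well-conditioned problems with mixing time $\tau$, the resulting estimator is asymptotically normal with the efficient variance once $T\gg\tau d\log d$. A minimax lower bound shows that this threshold is sharp, logarithm included. We then add a dual iterate and prove a Berry–Esseen bound of order $\sqrt{d/T}$ up to logarithms, which continues to hold with an online variance estimate. Both methods make one pass over the data in $O(Td)$ time and $O(d)$ memory. Neither assumes that the features represent the value function exactly.

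## 1. Introduction

Temporal difference learning [21, 22] estimates the value of a policy by correcting a linear prediction after each observed transition. It needs no model of the environment and stores a single vector. When its output is used to decide whether to deploy a policy, one also needs a confidence interval. In applications, the data are consecutive transitions and the number of features is large.

Let $s_0,s_1,\dots$ be the states visited by the policy, $r_t$ the rewards, $\gamma\in[0,1)$ the discount factor, and $\phi(s)\in\mathbb R^d$ the features. Put $Z_t=(s_{t-1},r_t,s_t)$ and
$$A(Z_t)=\phi(s_{t-1})\big(\phi(s_{t-1})-\gamma\phi(s_t)\big)^\top,\qquad b(Z_t)=r_t\,\phi(s_{t-1}).$$
The TD fixed point $\theta^*$ solves $\bar A\theta^*=\bar b$, where bars denote stationary expectations. The TD(0) update is
$$\theta_t=\theta_{t-1}+\eta_t\big(b(Z_t)-A(Z_t)\theta_{t-1}\big).\tag{1}$$
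Our target is $\psi^*=\langle a,\theta^*\rangle$ for a given vector $a$. The choice $a=\phi(s)$ gives the fitted value of a state. Averaging $\phi$ over an initial distribution gives the fitted value of the policy.

The whole vector $\theta^*$ can be estimated at the optimal Euclidean rate from a trajectory whose length $T$ is nearly linear in $d$ [13]. To our knowledge, it has been open whether such a trajectory also suffices for efficient inference on $\psi^*$. The difficulty is a bias of order $d/T$. It is negligible next to the Euclidean error $\sqrt{d/T}$, but it exceeds the standard error $T^{-1/2}$ until $T$ reaches $d^2$.

**Our Contributions.**

1. We identify the required trajectory length (Theorems 2.1–2.3).

   ***Informal Statement.*** *Consider well-conditioned problems with a fixed discount factor and mixing time $\tau$.*
   - *Averages of the iterates (1) can fail the central limit theorem (CLT) whenever $T=o(d^2)$.*
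   - *A lagged form of TD satisfies the CLT with the efficient variance whenever $T\gg\tau d\log d$.*
   - *When $T$ is a small multiple of $\tau d\log d$, no estimator attains the parametric rate, even for tabular problems.*

2. We construct a primal–dual TD estimator $\hat\psi$ whose normal approximation error is $\tilde O(\sqrt{d/T})$ (Theorem 2.4). The efficient linear statistic, which requires knowledge of $\theta^*$ and $\bar A$, has error of this order in the worst case.

3. We give an online variance estimator that preserves this rate (Theorem 3.1), and hence a confidence interval computable in one pass.

The upper bounds are proved for general linear stochastic approximation. They therefore also cover misspecified least squares with Markovian data.

### 1.1. Related Works

**Finite-time TD analyses.** Mean-square bounds for (1) appear in [3], and instance-optimal bounds for averaged iterates in [13]. Markov dependence is known to create a bias proportional to the step size [8, 15]. Theorem 2.1 quantifies this effect in $d$ and shows that no monotone schedule avoids it.

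**Non-asymptotic CLTs for TD.** With independent transitions, Wu, Li, Wei and Rinaldo [23] obtain the rate $T^{-1/3}$ in fixed dimension, and Cai, Yang and Zhang [5] give bounds explicit in $d$. With Markovian data, the closest works are [19, 20, 24]; the rates in [19, 24] are $T^{-1/4}$ up to logarithms. See also the recent papers [4, 10]. The dimension accounting in [1, Appendix I] finds that the bounds of [23] and [19] need at least $T\gtrsim d^2$ and $T\gtrsim d^{10}$, respectively. By Theorem 2.1, no refinement of the analysis of averaged TD(0) can get below $d^2$ for Markovian data.

**Growing-dimensional inference from independent data.** The jackknife is valid for Z-estimators from about $d^{3/2}$ samples [12]. For least squares, nearly linear sample sizes are reached by SGD [1] and by higher-order debiasing [6]. Our proofs use the backward martingale representation of a linear functional of the last iterate from Agrawalla, Balasubramanian and Ghosal [1, Appendix A].

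**Doubly robust estimation.** The score in Section 2.3 is the linear case of the doubly robust score for policy evaluation [9]. Fitting its two nuisance parameters on separate data is the double cross-fitting of Newey and Robins [16].

## 2. Growing-dimensional Central Limit Theorems for TD Learning

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants, and $C_\gamma$ may depend on $\gamma$. For a real random variable $W$, let $d_K(W)=\sup_x|\mathbb P(W\le x)-\Phi(x)|$.

### 2.1. Assumptions

**Assumption 2.1.** All parameters below may depend on $T$ and $d$.

(i) **Mixing.** $(Z_t)_{t\ge1}$ is a Markov chain on a standard Borel space, with kernel $K$, invariant law $\pi$ and any initial law. For an integer $\tau\ge1$ and all $k$,
$$\sup_z\|K^k(z,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor k/\tau\rfloor}.$$

(ii) **Stability.** $\|\bar A\|_{\rm op}\le2$, and $x^\top\bar Ax\ge\mu|x|^2$ for all $x$, where $\mu\in(0,1]$.

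(iii) **Matrix Noise.** $\|A(z)\|_{\rm op}\le2d$, $\pi(A^\top A)\preceq4dI$ and $\pi(AA^\top)\preceq4dI$.

(iv) **Residual.** $\varepsilon(z):=b(z)-A(z)\theta^*$ satisfies $|\varepsilon(z)|\le\sigma\sqrt d$ and $\pi(\varepsilon\varepsilon^\top)\preceq\sigma^2I$.

**Comparison with standard TD assumptions.** Bounded features can always be rescaled so that $|\phi|^2\le d$ and $\Sigma:=\pi(\phi\phi^\top)\preceq I$. If $\Sigma\succ0$, the Cauchy–Schwarz inequality then gives (ii) with $\mu=(1-\gamma)\lambda_{\min}(\Sigma)$, and also (iii). Part (iv) holds when the TD error at $\theta^*$ is bounded by $\sigma$. Thus we use only the usual conditions of uniform ergodicity and boundedness.

Define
$$u^*=\bar A^{-\top}a,\qquad f(z)=\langle u^*,\varepsilon(z)\rangle,\qquad \sigma_a^2=\pi(f^2)+2\sum_{k\ge1}\pi(fK^kf).$$
We assume $\sigma_a>0$ whenever we divide by it. We call $\sigma_a^2$ the efficient variance. It is the limiting variance of averaged TD in fixed dimension and the benchmark of the local minimax theory in [13]. We also set
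$$\kappa=\sigma|u^*|,\qquad\chi=\frac{\kappa\sqrt\tau}{\sigma_a},\qquad p=\big\lceil8+\log T+2\log(1+|\theta^*|/\sigma)\big\rceil.$$
Then $|f|\le\kappa\sqrt d$ and $\pi(f^2)\le\kappa^2$, and Lemma E.2 gives $\chi\ge c$.

The ratio $\chi$ measures non-degeneracy and hides no power of $d$. For example, suppose that the value function is realizable and that the TD error has conditional variance at least $\sigma_{\min}^2$ in every state. Then $\chi^2\le\tau\sigma^2/(\sigma_{\min}^2\lambda_{\min}(\Sigma))$ for every $a\neq0$.

### 2.2. The Trajectory Length Needed for a CLT

Fix $\gamma\in(0,1)$ and $d\ge2$. The *hub example* has states $\{0,1,\dots,d\}$. Every state moves to $0$ with probability $1/2$. Otherwise a state $i\ge1$ stays in place, and state $0$ moves to a uniform state in $\{1,\dots,d\}$. The chain starts from its stationary law, which gives mass $1/2$ to $0$ and $1/(2d)$ to each other state.

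The reward is $1-\gamma/2$ at $i\ge1$ and $-\gamma/2$ at $0$, so $V(i)=1$ and $V(0)=0$. Take $\phi(i)=\sqrt d\,e_i$, $\phi(0)=0$ and $a=d^{-1}\sum_i\phi(i)$. The problem is realizable and $\psi^*=1$. Assumption 2.1 holds with $\tau=2$, $\mu=1/4$ and $\sigma=\gamma/2$. Moreover $\chi=2$, and $\sigma_a$ depends only on $\gamma$.

**Theorem 2.1.** *In the hub example, run (1) from $\theta_0=0$ with deterministic steps $1/d\ge\eta_1\ge\eta_2\ge\dots\ge0$. Let $\bar\theta$ be any deterministic convex combination of $\theta_0,\dots,\theta_T$. Then*
$$\mathbb P\Big(\langle a,\bar\theta\rangle-\psi^*\le-\frac\gamma{64}\min\Big\{1,\frac dT\Big\}\Big)\ge1-C_\gamma\Big(\frac1d+\frac T{d^2}\Big).$$
*In particular, if $T\to\infty$ and $T=o(d^2)$, then $\sqrt T(\langle a,\bar\theta\rangle-\psi^*)\to-\infty$ in probability.*

The condition $\eta_t\le1/d$ says that an update does not overshoot its target. The bias arises because the current iterate is correlated with the next transition. We remove this correlation with a lag.

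**Lagged TD.** Split the trajectory into $L$ blocks of length $\ell=\lfloor T/L\rfloor$. Let $\hat A_j,\hat b_j$ be the averages of $A,b$ over block $j$. Put $\theta_0=\theta_1=0$, $L_0=2\lceil8p/\mu^2\rceil+1$, and
$$\theta_j=\theta_{j-2}+\frac\mu8\big(\hat b_j-\hat A_j\theta_{j-2}\big),\qquad \tilde\psi=\frac1{L-L_0}\sum_{j=L_0+1}^L\langle a,\theta_{j-2}\rangle.\tag{2}$$

**Theorem 2.2.** *Let Assumption 2.1 hold and suppose that $x:=\tau d/\ell+p/(\mu^2L)\le c$. Let $\bar f$ be the average of $f(Z_t)$ over blocks $L_0+1,\dots,L$. For every $y>0$,*
$$\mathbb P\Big(|\tilde\psi-\psi^*-\bar f|>y\kappa\sqrt{\frac{x\tau}T}\Big)+\mathbb P\Big(|\bar f|>y\kappa\sqrt{\frac\tau T}\Big)\le\frac C{y^2}+2L\,2^{-\lfloor\ell/\tau\rfloor}.\tag{3}$$
*Consider a sequence of problems with $d\ge2$, with $1/\mu$ and $\chi$ bounded, and with $\tau$ and $|\theta^*|/\sigma$ at most polynomial in $d$. Set $R=\mu^2T/(\tau dp)$ and $L=\lceil p\sqrt R/\mu^2\rceil$. If $T/(\tau d\log d)\to\infty$, then*
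$$\sqrt T\,(\tilde\psi-\psi^*)/\sigma_a\ \Rightarrow\ N(0,1).$$

For the converse, fix an integer $\tau_0\ge1$. Let $\mathcal M(d,\tau_0)$ be the class of stationary tabular problems on $\{1,\dots,d\}$ with deterministic rewards $r(i)\in\{\pm1\}$ and transition matrix
$$(1-\tau_0^{-1})I+\tau_0^{-1}\mathbf 1q^\top,\qquad \frac1{2d}\le q_i\le\frac2d.$$
Both $r$ and the probability vector $q$ are unknown. The target is $\psi^*=d^{-1}\sum_iV(i)$.

**Theorem 2.3.** *Let $d\ge C_\gamma$ and $T\le c\,\tau_0d\log d$. For every estimator $\check\psi$, some problem in $\mathcal M(d,\tau_0)$ has $\mathbb P(|\check\psi-\psi^*|\ge d^{-1/4})\ge1/4$.*

Theorem 2.2 is proved in Appendix B, and Theorems 2.1 and 2.3 in Appendix D.

**Remark 1 (Sharpness of the threshold).** With $\phi(i)=\sqrt{d/2}\,e_i$, the class $\mathcal M(d,\tau_0)$ satisfies Assumption 2.1 with $\tau=2\tau_0$, $\mu=(1-\gamma)/4$ and $\sigma=2/(1-\gamma)$. Also $\kappa,|\theta^*|\le C_\gamma$. Let $\tau$ be at most polynomial in $d$. When $T$ is a large multiple of $\tau d\log d$, (3) gives error $O_{\mathbb P}(\sqrt{\tau/T})=o_{\mathbb P}(d^{-1/2})$. When $T$ is a small multiple, the minimax error is at least $d^{-1/4}$.

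### 2.3. Berry–Esseen Bounds for Linear Functionals of Primal–Dual TD

A fast rate of normal approximation needs a smaller remainder than (3) provides. We obtain one by learning $u^*$ along with $\theta^*$. Set
$$B=3\tau p,\qquad m=\Big\lceil\frac{22dp^2}{\mu^2}\Big\rceil,\qquad\eta_j=\frac p{\mu\max\{j,m\}}.$$
Split the trajectory into $n=\lfloor T/(4B)\rfloor$ epochs of length $4B$. In epoch $j$, a prime denotes an average over the second quarter. A double prime denotes an average over the fourth quarter, and a hat an average over the whole epoch. Starting from $u_0=\theta_0=0$, compute
$$\begin{aligned}u_j&=u_{j-1}+\eta_j\big(a-(A_j')^\top u_{j-1}\big),\\ \theta_j&=\theta_{j-1}+\eta_j\big(b_j''-A_j''\theta_{j-1}\big),\\ \psi_j&=\langle a,\theta_{j-2}\rangle+\big\langle u_{j-2},\,\hat b_j-\hat A_j\theta_{j-2}\big\rangle.\end{aligned}\tag{4}$$
The estimator $\hat\psi$ is the average of $\psi_j$ over $J=\{m+2,\dots,n\}$. Define
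$$\omega=\frac{\chi^3p^5}{\mu^2}\sqrt{\frac{\tau d}T}.$$

**Theorem 2.4.** *Let Assumption 2.1 hold and let $T\ge16Bm$. Let $\bar f$ be the average of $f(Z_t)$ over the epochs in $J$. With probability at least $1-C/T$,*
$$|\hat\psi-\psi^*-\bar f|\le C\,\frac{\kappa\tau p^4}{\mu^2}\cdot\frac{\sqrt d}T.\tag{5}$$
*Moreover,*
$$d_K\big(\sqrt T(\hat\psi-\psi^*)/\sigma_a\big)\le C\omega.$$

The proof is in Appendix A. Each learner has Euclidean error of order $\sqrt{d/T}$, so Cauchy–Schwarz would only give a remainder of order $d/T$. The backward martingale shows that the primal error is of order $T^{-1/2}$ in every fixed direction. The dual error is nearly independent of it, so it acts as a fixed direction. This saves the factor $\sqrt d$ in (5).

**Remark 2 (The rate $\sqrt{d/T}$).** Take $a=\phi(1)$ in the hub example, so that again $\chi=2$. The statistic $\sum_{t\le T}f(Z_t)/(\sigma_a\sqrt T)$ lies on a lattice of span $\sqrt{2d/T}$. For $T\ge d$, its distance $d_K$ is therefore at least $c\sqrt{d/T}$.

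**Remark 3 (Tuning).** The algorithms use a lower bound on $\mu$ and a crude upper bound on $|\theta^*|/\sigma$, since the finite-sample statements hold for any larger integer $p$. The choice of block length uses an upper bound on $\tau$. We have not optimized the powers of $p$, $\mu$ and $\chi$ in $\omega$.

## 3. Online Variance Estimation

A confidence interval also requires an estimate of $\sigma_a^2$. Scores from non-adjacent epochs are almost uncorrelated, so one lag suffices.

**Definition of the Variance Estimator.** For $y\in\mathbb R^J$, let
$$\mathcal V(y)=\frac{4B}{|J|}\Big(\sum_{j\in J}y_j^2+2\sum_{j,j+1\in J}y_jy_{j+1}\Big),\qquad\hat\sigma^2=\mathcal V\big((\psi_j-\hat\psi)_{j\in J}\big).$$
This is a block form of the flat-top lag window [18]. If the result is not positive, set $\hat\sigma=1$.

**Theorem 3.1.** *Assume the conditions of Theorem 2.4 and $\omega\le1$.*

- ***Relative error.*** *With probability at least $1-C/T$, we have $|\hat\sigma^2/\sigma_a^2-1|\le C\omega$.*
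- ***Coverage.*** *We have $d_K(\sqrt T(\hat\psi-\psi^*)/\hat\sigma)\le C\omega$. Hence $\hat\psi\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt T$ covers $\psi^*$ with probability $1-\alpha+O(\omega)$.*

The proof is in Appendix C.

**Remark 4 (Online construction).** For TD, each $A(Z_t)$ has rank one. Every vector that it multiplies in (2) or (4) is known before the block starts. Each transition therefore costs $O(d)$ operations, and only a constant number of vectors are stored. The estimate $\hat\sigma^2$ needs the running sums of $\psi_j$, $\psi_j^2$ and $\psi_j\psi_{j+1}$, together with the first and last scores.

**Remark 5 (Intervals at the sharp threshold).** Theorem 3.1 needs extra logarithmic factors in $T$. They can be avoided under the asymptotic conditions of Theorem 2.2. Split the trajectory into a fixed number $k\ge2$ of equal parts and compute $\tilde\psi$ on each. Our bounds are uniform in the initial law, so the $k$ normalized errors converge jointly to independent standard normal variables. The Student interval with $k-1$ degrees of freedom is then asymptotically exact, and its center is efficient.

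## 4. Conclusion

For well-conditioned policy evaluation from one trajectory, the threshold for efficient inference is $T\asymp\tau d\log d$. Averaged TD(0) can need $d^2$ transitions, and a lag in the update closes the gap. Several questions remain:

- the optimal dependence on the horizon $1/(1-\gamma)$ and on the conditioning of the features;
- a choice of block length that adapts to an unknown mixing time;
- extensions to unbounded features and to chains that are not uniformly ergodic.

## Appendix A. Proof Steps for the Berry–Esseen Bound (Theorem 2.4)

### Step 1: Replacing blocks by stationary copies

Apply Lemma E.1, with gap $B$, to all second quarters, all fourth quarters and all epochs in $J$. There are at most $T$ windows. Each differs from its copy with probability at most $2^{-3p}\le T^{-2}$. Thus (4) computed from the copies agrees with the actual algorithm with probability at least $1-1/T$.

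In Steps 2–4 we work with the copies. Let $\mathcal H_j=\mathcal G_{4Bj}$, with $\mathcal G_t$ as in Lemma E.1. The copies have three properties.

- The training quarters are i.i.d., so the sequences $(u_j)$ and $(\theta_j)$ are independent.
- The copy of epoch $j$ is $\mathcal H_j$-measurable and independent of $\mathcal H_{j-2}$, while $u_{j-2}$ and $\theta_{j-2}$ are $\mathcal H_{j-2}$-measurable.
- Each block average of $(A,\varepsilon)$ has mean $(\bar A,0)$. By Jensen's inequality, it satisfies the bounds in Assumption 2.1(iii)–(iv).

### Step 2: Expressing the errors as backward martingales

Let $\rho_{i,j}=\exp(-\frac\mu2\sum_{l=i+1}^j\eta_l)$. Since $p\ge8$, we have $\eta_i/\eta_{i+1}\le e^{\mu\eta_{i+1}/2}$. Also $\rho_{i,j}-\rho_{i-1,j}\ge\mu\eta_i\rho_{i,j}/4$. Consequently, for $i\le j$ and $j\ge m$,
$$\eta_i\rho_{i,j}\le\eta_j,\qquad\sum_{i=1}^j\eta_i^2\rho_{i,j}^2\le\frac{4\eta_j}\mu,\qquad\rho_{0,j}\le e^{-p/2}.\tag{6}$$

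The next lemma is a moment bound for random matrix products of the kind used in [1, 7].

**Lemma A.1.** *Let $M_l=A_l''$ for all $l$, or $M_l=(A_l')^\top$ for all $l$. Put $\Gamma_{i,j}=(I-\eta_jM_j)\cdots(I-\eta_{i+1}M_{i+1})$. For fixed $v$, both $\|\Gamma_{i,j}v\|_p$ and $\|\Gamma_{i,j}^\top v\|_p$ are at most $\rho_{i,j}|v|$.*

*Proof.* Every step size satisfies $22pd\eta\le\mu$. Let $M$ be $M_l$ or its transpose, and let $|v|=1$. Write $|(I-\eta M)v|^2=1+\xi$, where $\xi=-2\eta v^\top Mv+\eta^2|Mv|^2$. Then
$$|\xi|\le3\eta|Mv|\le1/p,\qquad\mathbb E\xi\le-2\eta\mu+4\eta^2d,\qquad\mathbb E\xi^2\le36\eta^2d.$$
Since $(1+\xi)^{p/2}\le e^{p\xi/2}\le1+p\xi/2+p^2\xi^2/4$,
$$\mathbb E|(I-\eta M)v|^p\le1-p\eta\mu+11p^2\eta^2d\le e^{-p\eta\mu/2}.$$
Apply this conditionally to one factor at a time. ∎

**Lemma A.2.** *Let $\Delta_j=\theta_j-\theta^*$ and $D_j=u_j-u^*$. For $m\le j\le n$ and fixed $v$,*
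$$\|\langle v,\Delta_j\rangle\|_p\le C\sigma|v|\sqrt{\frac m{dj}},\qquad\|D_j\|_p\le C|u^*|\sqrt{\frac mj}.$$

*Proof.* Unrolling the primal recursion gives
$$\langle v,\Delta_j\rangle=-\langle\Gamma_{0,j}^\top v,\theta^*\rangle+\sum_{i=1}^j\eta_i\langle\Gamma_{i,j}^\top v,\varepsilon_i''\rangle.\tag{7}$$
The first term has $L^p$ norm at most $e^{-p/2}|\theta^*||v|\le\sigma|v|/\sqrt T$.

The matrix $\Gamma_{i,j}$ depends only on blocks after $i$. Hence the sum is a martingale when the blocks are revealed in the order $j,j-1,\dots,1$. Its $i$th increment has conditional variance at most $\eta_i^2\sigma^2|\Gamma_{i,j}^\top v|^2$, and absolute value at most $\eta_i\sigma\sqrt d\,|\Gamma_{i,j}^\top v|$. By Theorem E.1, Lemma A.1 and (6), the sum has $L^p$ norm at most
$$C\sigma|v|\big(\sqrt{p\eta_j/\mu}+p\sqrt d\,\eta_j\big).$$
The second term is dominated by the first because $pd\eta_j\le1$. Since $p\eta_j/\mu\le m/(dj)$, the first claim follows.

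For the dual recursion, put $\zeta_i=(\bar A-A_i')^\top u^*$. This vector is centered, with $|\zeta_i|\le4d|u^*|$ and $\mathbb E|\zeta_i|^2\le4d|u^*|^2$. With the dual products,
$$D_j=-\Gamma_{0,j}u^*+\sum_{i=1}^j\eta_i\Gamma_{i,j}\zeta_i.$$
The sum is again a backward martingale. Minkowski's integral inequality and Lemma A.1 give
$$\big\|\mathbb E\big[|\Gamma_{i,j}\zeta_i|^2\mid\Gamma_{i,j}\big]\big\|_{p/2}\le4d\rho_{i,j}^2|u^*|^2,\qquad\|\Gamma_{i,j}\zeta_i\|_p\le4d\rho_{i,j}|u^*|.$$
Theorem E.1 and (6) now give $\|D_j\|_p\le C|u^*|\big(e^{-p/2}+\sqrt{pd\eta_j/\mu}+pd\eta_j\big)$, which proves the second claim. ∎

### Step 3: Decomposing the scores

Let $Y_j=\langle u^*,\hat\varepsilon_j\rangle$, the average of $f$ over epoch $j$. Substituting $a=\bar A^\top u^*$ in (4) gives
$$R_j:=\psi_j-\psi^*-Y_j=S_j-Q_j,$$
where
$$S_j=\langle D_{j-2},\hat\varepsilon_j\rangle-\big\langle(\hat A_j-\bar A)^\top u_{j-2},\Delta_{j-2}\big\rangle,\qquad Q_j=\langle\bar A^\top D_{j-2},\Delta_{j-2}\rangle.$$

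### Step 4: Bounding the remainder

**Lemma A.3.** *We have*
$$\Big\|\sum_{j\in J}R_j\Big\|_p+\Big\|\Big(\sum_{j\in J}R_j^2\Big)^{1/2}\Big\|_p\le\frac{C\kappa p^3\sqrt d}{\mu^2}.$$

*Proof.* The variables $u_{j-2}$, $\Delta_{j-2}$ and $(\hat A_j,\hat\varepsilon_j)$ are mutually independent. Condition on $D_{j-2}$ and use the two parts of Lemma A.2 in turn. This gives $\|Q_j\|_p\le C\kappa m/(j\sqrt d)$. Since $\sum_{j\in J}1/j\le p$,
$$\sum_{j\in J}\|Q_j\|_p\le C\kappa mp/\sqrt d\le C\kappa p^3\sqrt d/\mu^2.$$
This bounds the contribution of $Q_j$ to both norms.

Next, $\mathbb E[S_j\mid\mathcal H_{j-2}]=0$. Writing $\nu$ for the law of $\hat A_j$, we have
$$\mathbb E[S_j^2\mid\mathcal H_{j-2}]\le2\sigma^2|D_{j-2}|^2+2\int\big\langle(M-\bar A)^\top u_{j-2},\Delta_{j-2}\big\rangle^2\,\nu(dM).$$
For each $u$, we have $\int|(M-\bar A)^\top u|^2\,\nu(dM)\le4d|u|^2$. Also $\|u_{j-2}\|_p\le C|u^*|$. Condition on $u_{j-2}$, and apply Minkowski's integral inequality and Lemma A.2, to get
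$$\big\|\mathbb E[S_j^2\mid\mathcal H_{j-2}]\big\|_{p/2}\le C\kappa^2m/j.$$
Conditioning also on the epoch, and using $|\hat\varepsilon_j|\le\sigma\sqrt d$ and $\|\hat A_j-\bar A\|_{\rm op}\le4d$, gives $\|S_j\|_p\le C\kappa\sqrt d$.

Theorem E.1, applied to even and odd $j$ separately, yields
$$\Big\|\sum_{j\in J}S_j\Big\|_p\le C\kappa\,(p\sqrt m+p\sqrt d)\le C\kappa p^2\sqrt d/\mu.$$
The same argument applies to the vectors $S_je_j\in\mathbb R^J$, whose sum has length $(\sum_jS_j^2)^{1/2}$. ∎

### Step 5: Completing the proof

*Proof of Theorem 2.4.* Since $n\ge4m$, we have $|J|\ge n/2\ge T/(16B)$. By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}\le1/T$. Lemma A.3 and Step 1 therefore prove (5).

Let $N=4B|J|$. Apply Lemma E.3 to the original chain with $F=\kappa\sqrt d$. This gives
$$d_K(\sqrt N\bar f/\sigma_a)\le C\chi^3\sqrt{\tau d/T}.$$
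Replacing $\sqrt N$ by $\sqrt T$ costs at most $C(1-N/T)\le CBm/T\le C\sqrt{Bm/T}\le C\omega$. Since $\Phi$ is Lipschitz, the remainder (5) costs at most $C\chi p^4\mu^{-2}\sqrt{\tau d/T}+C/T\le C\omega$. ∎

## Appendix B. Proof of the CLT for Lagged TD (Theorem 2.2)

Apply Lemma E.1 with gap $\ell$ to blocks $2,\dots,L$. The copies all agree with the data except with probability $L2^{-\lfloor\ell/\tau\rfloor}$, and we work with the copies. Blocks of equal parity are then i.i.d. By Lemma E.2, for fixed $v$,
$$\mathbb E|(\hat A_j-\bar A)^\top v|^2\le\frac{C\tau d}\ell|v|^2,\qquad\mathbb E\langle v,\hat\varepsilon_j\rangle^2\le\frac{C\tau\sigma^2}\ell|v|^2.\tag{8}$$
For $x\le c$, the first bound is at most $4|v|^2$, and $L\ge2L_0$. With $\eta=\mu/8$, it follows that
$$\mathbb E|(I-\eta\hat A_j)^\top v|^2\le(1-2\eta\mu+8\eta^2)|v|^2=(1-\mu^2/8)|v|^2.$$

Let $\Delta_j=\theta_j-\theta^*$. Apply the representation (7) within each parity class; its martingale increments are orthogonal. For $j\ge L_0-1$, the iterate $\theta_j$ has received at least $8p/\mu^2$ updates, so
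$$\|\langle v,\Delta_j\rangle\|_2\le e^{-p/2}|\theta^*||v|+C\sigma|v|\sqrt{\tau/\ell}\le C\sigma|v|\sqrt{\tau/\ell}.\tag{9}$$

Rearranging (2) gives
$$\langle a,\Delta_{j-2}\rangle=\langle u^*,\hat\varepsilon_j\rangle-\big\langle(\hat A_j-\bar A)^\top u^*,\Delta_{j-2}\big\rangle-\eta^{-1}\langle u^*,\Delta_j-\Delta_{j-2}\rangle.$$
Average this identity over $L_0<j\le L$.

- The first terms give $\bar f$, and $\|\bar f\|_2\le C\kappa\sqrt{\tau/T}$ by (8).
- The second terms are orthogonal within each parity class. Block $j$ is independent of $\Delta_{j-2}$, so (8) and (9) bound each second moment by $C\kappa^2(\tau d/\ell)(\tau/\ell)$.
- The third terms telescope to four boundary terms, each controlled by (9).

Therefore
$$\|\tilde\psi-\psi^*-\bar f\|_2\le C\kappa\sqrt{\frac\tau T}\Big(\sqrt{\frac{\tau d}\ell}+\frac1{\mu\sqrt L}\Big)\le C\kappa\sqrt{\frac{x\tau}T}.$$
Chebyshev's inequality proves (3).

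For the limit theorem, put $H=T/(\tau d\log d)\to\infty$. Then $p=O(\log(Hd))$, so $R\ge\sqrt H$ eventually. The stated choice of $L$ gives
$$x=O(R^{-1/2}),\qquad\ell/\tau\ge d\sqrt R/4,\qquad L=O\big(\sqrt R\log(Rd)\big).$$
Hence $L2^{-\lfloor\ell/\tau\rfloor}\to0$ and $(L-L_0)\ell/T\to1$. By (3), $\sqrt T(\tilde\psi-\psi^*-\bar f)/\sigma_a\to0$ in probability. By Lemma E.3, $\sqrt T\bar f/\sigma_a\Rightarrow N(0,1)$. ∎

## Appendix C. Proof for Variance Estimation (Theorem 3.1)

Put $\delta=p^3\mu^{-2}\sqrt{d/n}$. Then $B\kappa^2\delta/\sigma_a^2\le C\omega$ and $\delta\le C$. Recall that $|Y_j|\le\kappa\sqrt d$, and that $\mathbb E_\pi Y_j^2\le\kappa^2$ for the stationary chain.

**Concentration.** Split each of the sums of $Y_j$, $Y_j^2$ and $Y_jY_{j+1}$ according to $j$ modulo $3$. Within a class, the windows involved are separated by a full epoch. Lemma E.1 replaces them by i.i.d. stationary copies, except with total probability $C/T$. The quadratic terms are bounded by $d\kappa^2$ and have second moment at most $d\kappa^4$. Since $pd\le n$, Bernstein's inequality gives, with probability at least $1-C/T$,
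$$|\bar f|\le C\kappa\delta,\qquad\frac{|Y|^2}{|J|}\le C\kappa^2,\qquad\big|\mathcal V(Y)-4B\,\mathbb E_\pi(Y_1^2+2Y_1Y_2)\big|\le CB\kappa^2\delta.$$

**Bias.** Counting the pairs at each lag gives
$$4B\,\mathbb E_\pi(Y_1^2+2Y_1Y_2)=\sum_{k\in\mathbb Z}w_k\,\pi(fK^{|k|}f),$$
where $0\le w_k\le1$, and $w_k=1$ for $|k|\le4B$. By Lemma E.2, this differs from $\sigma_a^2$ by at most $C\tau\kappa^22^{-6p}\le CB\kappa^2\delta$.

**Estimated scores.** Write $\psi_j-\hat\psi=Y_j+E_j$. The vector $E$ is the centered version of $(R_j)_{j\in J}$ minus $\bar f\mathbf 1$. Lemma A.3 gives $|E|\le C\kappa\delta\sqrt{|J|}$ with probability at least $1-C/T$. The quadratic form $\mathcal V$ has operator norm at most $12B/|J|$, so $|\mathcal V(Y+E)-\mathcal V(Y)|\le CB\kappa^2\delta$.

These bounds give $|\mathcal V(Y+E)/\sigma_a^2-1|\le C\omega$, which is the relative-error claim. The convention for non-positive values is needed only to define the studentized statistic. For coverage we may assume $C\omega\le1/2$, since the claim is otherwise trivial. It then follows from Theorem 2.4 and the bound $\sup_x|\Phi((1+h)x)-\Phi(x)|\le C|h|$ for $|h|\le1/2$. ∎

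## Appendix D. Proofs of the Lower Bounds (Theorems 2.1 and 2.3)

### D.1. Proof of Theorem 2.1

Let $\alpha_k=d\eta_k\in[0,1]$ and $V_k(i)=\langle\phi(i),\theta_k\rangle$. Fix $1\le t\le T$ and a state $i\ge1$. Define
$$g_k=\mathbf 1_{\{s_{k-1}=i\}}\big(1-\gamma\mathbf 1_{\{s_k=i\}}\big),\qquad\Pi_k=\prod_{l=k+1}^t(1-\alpha_lg_l)\in[0,1].$$
Unrolling (1) gives
$$V_t(i)-1=-\Pi_0+\gamma\sum_{k=1}^t\alpha_k\mathbf 1_{\{s_{k-1}=i\}}\big(\mathbf 1_{\{s_k=i\}}-\tfrac12\big)\Pi_k.\tag{10}$$

**The mean.** Let $x_k$, $h_k$ and $y_k$ be the conditional expectations of $\Pi_k$ given that $s_k$ is, respectively, $i$, the hub $0$, or another state. All three equal $1$ at $k=t$, and
$$x_{k-1}\le\frac{x_k+(1-\alpha_k)h_k}2,\qquad h_{k-1}=\frac{h_k}2+\frac{x_k+(d-1)y_k}{2d},\qquad y_{k-1}=\frac{h_k+y_k}2.$$
Backward induction gives $x_k\le h_k\le y_k$, together with
$$h_{k-1}-x_{k-1}\ge\tfrac12\alpha_kh_k,\qquad h_{k-1}\ge\tfrac34h_k.\tag{11}$$

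Let $\beta_t=\psi^*-\mathbb E\langle a,\theta_t\rangle$, which equals $1-\mathbb EV_t(i)$ by symmetry. Taking expectations in (10),
$$\beta_t\ge\frac{h_0}2+\frac\gamma{8d}\sum_{k=1}^t\alpha_k(h_k-x_k)\ge\frac{h_0}4+\frac\gamma{16d}\sum_{k=1}^t\alpha_k^2h_k.\tag{12}$$
The last step uses (11) and $\alpha_k\ge\alpha_{k+1}$ for the terms with index at least $2$. The term with index $1$ is covered by $h_0/4$.

Starting from the hub, the chain is at $i$ with probability at most $1/(2d)$ at any later time. Hence $h_k\ge1-\sum_{l=k+1}^t\alpha_l/(2d)$. If $\sum_{l\le t}\alpha_l\le d$, then $\beta_t\ge1/8$.

Otherwise, let $k_*$ be the largest $k$ with $\sum_{l=k}^t\alpha_l>d$. Then $h_k\ge1/2$ for $k\ge k_*$, and $\sum_{k=k_*}^t\alpha_k^2\ge d^2/t$ by Cauchy–Schwarz. In both cases,
$$\beta_t\ge\beta:=\frac\gamma{32}\min\{1,d/T\}.$$

**The variance.** Generate the chain from $s_{-1}=0$ and i.i.d. pairs $U_0,U_1,\dots$. Each pair consists of a fair coin, which decides whether to move to the hub, and a uniform label, which is used when leaving the hub.

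Resample $U_k$, and let $k+G$ be the first later time at which the coin selects the hub. Then $\mathbb P(G=g)=2^{-g}$ for $g\ge1$, and the two paths agree from time $k+G$ on.

All value estimates stay in $[0,1/(1-\gamma)]$, so update $l$ changes one of them by at most $\alpha_l/(1-\gamma)$. At time $\min\{k+G,t\}$, the two value vectors thus differ in $\ell_1$ by at most $2(G+1)\alpha_k/(1-\gamma)$, where $\alpha_0:=1$. Afterwards, each coordinate of the difference is multiplied by its own factor $\Pi_{k+G}$. Set $h_l=1$ for $l>t$. The conditional second moment of that factor is at most $h_{k+G}\le(4/3)^Gh_k$.

Since $\mathbb E[(G+1)^2(4/3)^G]<\infty$, the Minkowski and Efron–Stein inequalities and (12) give
$$\operatorname{Var}\langle a,\theta_t\rangle\le\frac{C_\gamma}{d^2}\sum_{k=0}^t\alpha_k^2h_k\le\frac{C_\gamma\beta_t}d\le\frac{C_\gamma\beta_t^2}{d\beta}.$$
The final bounds on the mean and variance also hold at $t=0$. By the triangle inequality in $L^2$, the convex combination $\langle a,\bar\theta\rangle$ has downward bias $\bar\beta\ge\beta$ and variance at most $C_\gamma\bar\beta^2/(d\beta)$. Chebyshev's inequality completes the proof. ∎

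### D.2. Proof of Theorem 2.3

We use Poissonization and moment matching, as in the support-size lower bound of Wu and Yang [25]. All limits are as $d\to\infty$, uniformly in $\tau_0$.

**Two priors.** Let $k=\lfloor(\log d)/12\rfloor$, and put $x_j=1+j/k$ for $0\le j\le k$. Define probabilities
$$w_j=\frac{2^{-k}\binom kj}{W x_j},$$
where the normalizing constant $W$ lies in $[1/2,1]$. Then $\sum_j(-1)^jw_jx_j=0$. The formula for the $k$th finite difference of $1/x$ gives
$$\Lambda:=\sum_j(-1)^jw_j=\frac{2^{-k}\,k!\,k^{-k}}{W\prod_jx_j}\ge(4e)^{-k}\ge d^{-1/5}.$$
Draw $j_1,\dots,j_d$ independently from $w$, and let $q_i\propto x_{j_i}$. Under the prior $\pm$, set $r(i)=\pm(-1)^{j_i}$. Both priors are supported on $\mathcal M(d,\tau_0)$.

The Bellman equation gives
$$\psi^*=\frac1{1-\gamma+\gamma/\tau_0}\Big(\frac1d\sum_ir(i)+\frac\gamma{\tau_0(1-\gamma)}\sum_iq_ir(i)\Big).$$
By Hoeffding's inequality, the bracket is within $C_\gamma d^{-1/3}$ of $\pm\Lambda$ with probability $1-o(1)$. The prefactor is at least $1$. Hence $\pm\psi^*>d^{-1/4}$ with probability $1-o(1)$ under the prior $\pm$.

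**Indistinguishability.** Let $\nu=e^{-24}k$. Consider the experiment that reveals independent counts $N_i\sim\mathrm{Poi}(\nu x_{j_i})$, and reveals $r(i)$ whenever $N_i\ge1$. The event $N_i=0$ has the same probability under both priors. For $l\ge1$ and either reward, the probabilities of observing $N_i=l$ with that reward differ, up to sign, by
$$\sum_j(-1)^jw_j\,\mathrm{Poi}(\nu x_j)\{l\}=\frac\nu{lW}\Big[\mathrm{Poi}(\nu)*\Big(\frac{\delta_0-\mathrm{Poi}(\nu/k)}2\Big)^{*k}\Big]\{l-1\}.$$
The signed measure in brackets has $\ell_1$ norm at most $(\nu/k)^k=O(d^{-2})$. Summing over the $d$ independent states, the two laws of the experiment are $o(1)$ apart in total variation.

List each state $i$ exactly $N_i$ times and order the list at random. Given its length, the list is an i.i.d. sample from $q$. Its length is at least $\nu d/2$ with probability $1-o(1)$. A trajectory can be generated from $1+\mathrm{Bin}(T,1/\tau_0)$ such draws and their rewards. If $T\le\tau_0\nu d/4$, the list is long enough with probability $1-o(1)$.

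The two laws of the trajectory are therefore also $o(1)$ apart. If an estimator violated the theorem, its sign would distinguish them with total error at most $1/2+o(1)$, which is a contradiction. ∎

## Appendix E. Auxiliary Results

**Theorem E.1** (Pinelis [17, Theorem 4.1]). *Let $(\xi_i)$ be martingale differences in a Euclidean space, and let $\mathbb E_{i-1}$ denote expectation given the past. For $p\ge2$,*
$$\Big\|\sum_i\xi_i\Big\|_p\le C\sqrt p\,\Big\|\sum_i\mathbb E_{i-1}|\xi_i|^2\Big\|_{p/2}^{1/2}+Cp\,\big\|\max_i|\xi_i|\big\|_p.$$

In our applications there are at most $T\le e^p$ terms, so the last norm is at most $e\max_i\|\xi_i\|_p$.

The next lemma is a form of Berbee's coupling [2].

**Lemma E.1.** *Take a finite family of integer intervals $I$ with $\min I>g$. Attach an independent uniform variable to each. Let $\mathcal G_t$ be generated by $Z_1,\dots,Z_t$ and the uniform variables of the intervals that end by time $t$. Under Assumption 2.1(i), each $Z_I=(Z_t)_{t\in I}$ has a copy $Z_I^*$ such that:*

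- *$Z_I^*$ has the law of a stationary segment of the chain;*
- *$Z_I^*$ is $\mathcal G_{\max I}$-measurable and independent of $\mathcal G_{\min I-g}$;*
- *$\mathbb P(Z_I^*\ne Z_I)\le2^{-\lfloor g/\tau\rfloor}$.*

*Proof.* Given $\mathcal G_{\min I-g}$, the law of $Z_I$ is within $2^{-\lfloor g/\tau\rfloor}$ of the stationary law in total variation. Use the uniform variable attached to $I$ to realize a maximal coupling of these two laws. The conditional law of the copy does not depend on the conditioning, which gives the independence. ∎

**Lemma E.2.** *Let $\Pi g=\pi(g)$. The operator $K^k-\Pi$ has norm at most $2\cdot2^{-\lfloor k/\tau\rfloor/2}$ on $L^2(\pi)$. Hence, for every centered vector-valued $g$,*
$$\mathbb E_\pi\Big|\frac1\ell\sum_{t=1}^\ell g(Z_t)\Big|^2\le\frac{C\tau}\ell\,\pi(|g|^2).$$
*In particular, $\sigma_a^2\le C\tau\kappa^2$.*

*Proof.* The norm is at most $2\cdot2^{-\lfloor k/\tau\rfloor}$ on $L^\infty$ and at most $2$ on $L^1(\pi)$. Apply the Riesz–Thorin theorem, and sum the resulting covariance bounds coordinatewise. ∎

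The last lemma uses Nagaev's spectral method [14]; see [11] for related explicit bounds. We include a proof because we need the sup norm to enter only linearly, without assuming reversibility.

**Lemma E.3.** *Let Assumption 2.1(i) hold. Suppose that $\pi(f)=0$, $\pi(f^2)\le\kappa^2$ and $|f|\le F$, where $F\ge\kappa$. Let $\sigma_a^2>0$ be the long-run variance of $f$. For every initial law and every $t_0\ge1$,*
$$d_K\Big(\frac1{\sigma_a\sqrt N}\sum_{t=t_0+1}^{t_0+N}f(Z_t)\Big)\le C\delta,\qquad\delta:=\frac{\tau^2F\kappa^2}{\sigma_a^3\sqrt N}.$$

*Proof.* In this proof, $\|\cdot\|_2$ is the $L^2(\pi)$ norm. The operator $G=\sum_{k\ge0}(K^k-\Pi)$ has norm at most $C\tau$ on bounded functions and on $L^2(\pi)$. Fix a real $\xi$ with $\vartheta:=|\xi|\tau F\le c$. Put $E=e^{\mathrm i\xi f}-1$ and $K_\xi g=K(e^{\mathrm i\xi f}g)$.

**The leading eigenvalue.** The map
$$h\mapsto G\big[K(E(1+h))-\pi(E(1+h))\,h\big]$$
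is a contraction on $\{h:\pi(h)=0,\ \|h\|_\infty\le1\}$. Its fixed point satisfies
$$K_\xi(1+h)=\lambda(1+h),\qquad\lambda=1+\pi(E(1+h)).$$
The fixed-point equation gives, in turn,
$$\|h\|_\infty\le C\vartheta,\qquad\|h\|_2\le C\tau\kappa|\xi|,\qquad\|h-\mathrm i\xi GKf\|_2\le C\vartheta\tau\kappa|\xi|.$$
Substitute these bounds in $\lambda-1=\pi(E)+\pi(Eh)$, and use $\sigma_a^2=\pi(f^2)+2\pi(fGKf)$. We obtain $|\lambda-1|\le C\tau\kappa^2\xi^2\le C\vartheta^2/\tau$ and
$$\log\lambda=-\tfrac12\sigma_a^2\xi^2+O(\vartheta\tau\kappa^2\xi^2).\tag{13}$$
In particular, $|\lambda|^{5\tau}\ge1/2$.

**Powers of $K_\xi$.** Let $a_N$ be the norm of $K_\xi^N$ on bounded functions. If $\|g\|_\infty\le1$, write $g=\pi(g)(1+h)+\tilde g$, where $\pi(\tilde g)=0$ and $\|\tilde g\|_\infty\le3$. Comparing $K_\xi^{5\tau}$ with $K^{5\tau}$ gives
$$\|K_\xi^{5\tau}\tilde g\|_\infty\le3(2^{-4}+5\vartheta)\le\tfrac14.$$
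Thus $a_N\le2|\lambda|^N+a_{N-5\tau}/4$ for $N\ge5\tau$. For smaller $N$, we have $a_N\le1\le2|\lambda|^N$. By induction, $a_N\le4|\lambda|^N$. Since $K_\xi^N1=\lambda^N(1+h)-K_\xi^Nh$, it follows that
$$\|K_\xi^N1-\lambda^N\|_\infty\le C\vartheta|\lambda|^N.\tag{14}$$

**Smoothing.** Take $\xi=y/(\sigma_a\sqrt N)$ with $|y|\le c/\delta$. Lemma E.2 gives $\vartheta\le C\delta|y|$, so the preceding bounds apply. Let $W$ be the normalized sum in the statement. Then $\mathbb Ee^{\mathrm iyW}=\mathbb E\big[(K_\xi^N1)(Z_{t_0})\big]$, and (13) and (14) give
$$\big|\mathbb Ee^{\mathrm iyW}-e^{-y^2/2}\big|\le C\delta\,(|y|+|y|^3)\,e^{-y^2/4}.$$
Esseen's smoothing inequality on $[-c/\delta,c/\delta]$ completes the proof. ∎
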